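\documentclass[notitlepage,nofootinbib,tightenlines,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Real}{{\rm Re}\,}
\newcommand{\ran}{{\rm ran}\,}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Fw}{\mathsf{F}}
\newcommand{\Rv}{\mathsf{R}}
\newcommand*{\KD}[1]{\tilde{\mathscr{A}}_{#1}}
\newcommand*{\expval}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Asymptotically optimal entropic uncertainty relations\\
for quantum information scrambling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much uncertainty does scrambling force on a measurement record?
Yunger Halpern, Bartolotta, and Pollack bounded the summed entropies of two
protocols: a weak measurement of $V$ followed by a strong measurement of $W(t)$,
and the reverse. Their bound contains the quasiprobability behind the
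out-of-time-ordered correlator (OTOC), but its slack grows linearly with the
number of qubits. We find the optimal bound at weak coupling $g$, for arbitrary
finite-dimensional observables and all conjugate R\'enyi orders. The error is
$o(g^2)$, except at one endpoint pair of orders, where it is $O(g^2)$. It is
uniform in the system size and in time, once the detector's finite outcome
distribution and the number of eigenvalues of $W$ are fixed. The quasiprobability
enters the Shannon bound at order $g^2\log(1/g)$. We also prove a remainder-free
bound for couplings up to an explicit strength. For Pauli operators and
phase-imprinting detectors, we find the best possible bound in terms of the OTOC's
real part, at every coupling strength. Finally, we treat Haar-random evolution of
a long chain, for a class of entropy-balanced weak measurements. There, scrambling
raises the least Shannon uncertainty if and only if the eigenspaces of $W$ are
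smaller than an explicit threshold.
\end{abstract}

\maketitle

How predictable can two measurements be, once a system has scrambled?
Let $V$ and $W$ be observables on distant parts of a many-body system.
A unitary $U$ evolves the second to $W(t):=U^\dag WU$.
At first, the two commute, and both can be sharp.
Later they fail to commute, and the \emph{out-of-time-ordered correlator} (OTOC)
decays.

Yunger Halpern, Bartolotta, and Pollack (YBP) turned this failure into an entropic
uncertainty relation~\cite{YBP}.
Their forward protocol measures $V$ weakly and then $W(t)$ strongly.
Their reverse protocol swaps the order.
Theorem~1 of~\cite{YBP} bounds the sum of the two outcome entropies.
The bound is a series in the coupling $g$, whose second-order terms contain the
OTOC quasiprobability~\cite{NYH17,NYH18}.
The proof replaces an operator norm with a trace.
That step costs about $N-1$ bits on a chain of $N$ qubits, as YBP point out.
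For a fixed detector, the bound is therefore vacuous at large $N$.
The slack also dwarfs the scrambling-dependent terms.
One cannot tell from the bound whether scrambling raises the least achievable
uncertainty.

We determine that least uncertainty at weak coupling (Theorem~\ref{thm:main}).
The protocols and the entropies are those of~\cite{YBP}, and the detector has
finitely many outcomes.
The new bound is state-independent and is built from the OTOC quasiprobability.
Some state attains it, up to an error that does not grow with $N$ or $t$.
The error is $o(g^2)$ unless the forward entropy is the max entropy, when it is
$O(g^2)$.
A companion inequality (Theorem~\ref{thm:finite}) has explicit constants and no
remainder. It holds for relative couplings up to $1/3$.

Two further results concern spin chains.
The simulations in~\cite{YBP} involve Pauli operators and a detector that imprints
a phase. We solve that case exactly, at all couplings (Theorem~\ref{thm:phase}).
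We then model late times with a Haar-random unitary (Theorem~\ref{thm:haar}).
For the entropy-balanced measurements specified there, the least Shannon
uncertainty of two Paulis tends to its unscrambled value as $N\to\infty$.
It stays strictly higher if $W$ resolves two qubits.

Section~\ref{sec:background} reviews earlier work, and Sec.~\ref{sec:intuition}
motivates the form of the bound.
Section~\ref{sec:formal} states and analyzes the main results.
Spin chains are treated in Sec.~\ref{sec:chain}, and higher-point OTOCs in
Sec.~\ref{sec:higher}.
The appendices contain the proofs.

\section{Background}
\label{sec:background}

\subsection{Entropic uncertainty relations}

Maassen and Uffink bounded the sum of two measurement entropies with the greatest
overlap between two bases~\cite{MU}.
Their relation extends to positive operator-valued measures (POVMs) $\{M_x\}$ and
$\{N_y\}$. The bound becomes
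$-\log\max_{x,y}\|\sqrt{M_x}\sqrt{N_y}\|^2$~\cite{KP,Rastegin,Tomamichel}.
YBP start from this expression.
A related inequality of theirs, for weak values, has been tested on a
superconducting qubit~\cite{Monroe}.

Stronger general bounds exist.
Coles and Piani use more information about the overlaps~\cite{CP}.
Baek and Son use the POVMs' unsharpness, also for successive
measurements~\cite{BS}.
Section~\ref{sec:analysis} compares these bounds with ours.
Majorization yields other bounds~\cite{FGG,PRZ}, and we use that technique in
App.~\ref{app:finite}.

Optimal bounds are rarer.
The Shannon optimum is known for two qubit observables~\cite{SR,GMR}.
For two arbitrary bases, the optimum can be expressed through
$\ell^s\to\ell^{s'}$ norms of the overlap matrix~\cite{Schwonnek,RM}, which must
generally be computed numerically.
Two-outcome observables obey state-dependent bounds that involve effective
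overlaps~\cite{TH} or anticommutators~\cite{WW,KTW}.
Appendix~\ref{app:phase} adapts the ellipsoid argument of~\cite{WW,KTW}.
Recent papers connect uncertainty to quasiprobabilities~\cite{Thio} and to
measurement order~\cite{Wu}.
To our knowledge, the optimum for the YBP protocols has not been evaluated before.

\subsection{Out-of-time-ordered correlators}

For Hermitian $V$ and $W$, the OTOC in a state $\rho$ is
$F(t):=\Tr[W(t)VW(t)V\rho]$.
Let $\Pi^V_v$ and $Q_w$ denote the eigenprojectors of $V$ and $W(t)$.
The OTOC is a moment of the quasiprobability~\cite{NYH17,NYH18}
\begin{align}
 \KD{\rho}(v,w,v',w'):=\Tr\big(Q_{w'}\Pi^V_{v'}Q_w\Pi^V_v\,\rho\big).
\end{align}
We write $|X|^2:=X^\dag X$.
If $V^2=W^2=\id$, then $\expval{|[W(t),V]|^2}=2[1-\Real F(t)]$.

\section{Intuitive construction of the optimal bound}
\label{sec:intuition}

This section is heuristic, and no proof relies on it.

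Switch the coupling off. Each protocol then reports detector noise and one
measurement of $W(t)$. Every eigenvector $\phi$ of $W(t)$ minimizes the entropy
sum. The eigenspace's size plays no role, so the optimal bound should not involve
the system's dimension.

Now switch the coupling on. The weak measurement kicks an amplitude of order $g$
out of the eigenspace. The leaked probability equals $g^2$ times an expectation
value of four projectors, a value of $\KD{\phi}$.
A rare event of probability $y$ carries the entropy $y\log(1/y)$.
The quasiprobability should therefore appear at order $g^2\log(1/g)$.

The experimenter can do better by displacing $\phi$ against the expected kick.
The displacement makes the forward protocol more predictable and the reverse
protocol less so. The best compromise depends on the R\'enyi orders.
For Shannon entropies, it should be half of the mean kick, as the optimal qubit
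state bisects two nearby measurement axes~\cite{SR,GMR}.
We will show that no many-body state does appreciably better than a displaced
eigenvector.

\section{Formalization of the optimal uncertainty relations}
\label{sec:formal}

\subsection{Setup and measurements}

The Hilbert space has a finite dimension $d$.
The observables $V$ and $W$ are not multiples of $\id$, and $W$ has $n$ distinct
eigenvalues. The unitary $U$ is arbitrary.
The experimenter picks eigenvalues $v_1$ and $v_2$ of $V$.
We abbreviate $P_\ell:=\Pi^V_{v_\ell}$.

The detector has outcomes $j=1,\ldots,m$, whose probabilities without coupling are
$p_j>0$. As in~\cite{YBP}, a weak measurement of $P_\ell$ has the Kraus operators
\begin{align}
 K^\ell_j=\sqrt{p_j}\,\id+g_jP_\ell=\sqrt{p_j}\,(\id+\zeta_jP_\ell),
 \qquad \zeta_j:=g_j/\sqrt{p_j}\in\mathbb{C}.
\end{align}
Completeness means that the numbers $q_j:=p_j|1+\zeta_j|^2$ sum to one.
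For real $\lambda$, let $r_j(\lambda):=(1-\lambda)p_j+\lambda q_j$.
We quantify the coupling with
\begin{align}
 \delta:=\max_j|\zeta_j|,\qquad
 \mu:=\sum_jp_j\zeta_j,\qquad
 \Gamma:=\sum_j|g_j|^2-\tfrac12|\mu|^2 .
\end{align}
By the Cauchy--Schwarz inequality, $\frac12\sum_j|g_j|^2\le\Gamma\le\delta^2$.
Expanding the squares shows that all vectors $\xi$ and $\chi$ satisfy
\begin{align}
 \label{eq:square}
 \|\xi\|^2+\sum_jp_j\|\xi+\zeta_j\chi\|^2
 =\Gamma\|\chi\|^2+2\big\|\xi+\tfrac{\mu}{2}\chi\big\|^2 .
\end{align}

The forward and reverse protocols of~\cite{YBP} have the Kraus operators
$Q_wK^1_j$ and $(K^2_j)^\dag Q_w$. Their outcome distributions are
\begin{align}
 \Fw_\rho(j,w):=\Tr\big[Q_wK^1_j\rho\,(K^1_j)^\dag\big],\qquad
 \Rv_\rho(j,w):=\Tr\big[(K^2_j)^\dag Q_w\rho\,Q_wK^2_j\big].
\end{align}

\subsection{Entropies}

Logarithms are base-2. A distribution $y$ has the R\'enyi entropy
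$H_\gamma(y)=\frac{1}{1-\gamma}\log\sum_iy_i^\gamma$.
The Shannon entropy $H=H_1$ and the min entropy $H_\infty$ are limits. We study
\begin{align}
 \Sigma_{\alpha\beta}(\rho):=H_\alpha(\Fw_\rho)+H_\beta(\Rv_\rho).
\end{align}
Orders $\alpha,\beta\in[\frac12,\infty]$ are \emph{conjugate} if
$\frac1\alpha+\frac1\beta=2$.
For conjugate orders, Theorem~1 of~\cite{YBP} reads
$\Sigma_{\alpha\beta}(\rho)\geq f_{\rm YBP}$, wherein
\begin{align}
 \label{eq:YBP}
 f_{\rm YBP}=2H_\infty(p)-\log\max_w\Tr\,Q_w+O(\delta).
\end{align}

\subsection{The optimal bound at weak coupling}

Let $\phi$ be a unit vector in $\ran Q_w$. Define
\begin{align}
 \lambda_\ell:=\langle\phi|P_\ell|\phi\rangle,\qquad
 x_u:=\KD{\phi}(v_1,u,v_1,w)=\|Q_uP_1\phi\|^2,\qquad
 x:=\sum_{u\neq w}x_u .
\end{align}
The $\lambda_\ell$ are ordinary probabilities, and the $x_u$ are values of the
OTOC quasiprobability.
The displacement $z$ depends only on the detector and on $\alpha$:
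\begin{align}
 \label{eq:z}
 z:=\begin{cases}
 \text{any minimizer of } z'\mapsto\sum_jp_j^\alpha|\zeta_j-z'|^{2\alpha}
 \text{ over }\mathbb{C}, & \alpha<1,\\
 \mu/2, & \alpha=1,\\
 0, & \alpha>1 .
 \end{cases}
\end{align}
In each case, $|z|\le\delta$. For small $\delta$, these data define two
probability distributions. For $u\ne w$,
\begin{align}
 \label{eq:modelF}
 \Fw^\star_\phi(j,u)&:=p_j|\zeta_j-z|^2x_u, &
 \Fw^\star_\phi(j,w)&:=r_j(\lambda_1-2x\,\Real z)-p_j|\zeta_j-z|^2x,\\
 \label{eq:modelR}
 \Rv^\star_\phi(j,u)&:=r_j(\lambda_2)\,|z|^2x_u, &
 \Rv^\star_\phi(j,w)&:=r_j(\lambda_2)\,(1-|z|^2x).
\end{align}
The state-independent bound is
\begin{align}
 \label{eq:f}
 f_\alpha:=\min_w\;\min_{\phi\in\ran Q_w,\ \|\phi\|=1}
 \big\{H_\alpha(\Fw^\star_\phi)+H_\beta(\Rv^\star_\phi)\big\}.
\end{align}

\begin{theorem}
\label{thm:main}
Fix conjugate orders $(\alpha,\beta)$, the number $n$, and the distribution $p$.
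There exist $A,\delta_0>0$, dependent on these data only, with the following
property. Whenever $0<\delta\le\delta_0$, every state obeys
\begin{align}
 \label{eq:main}
 \Sigma_{\alpha\beta}(\rho)\geq f_\alpha-A\,e_\alpha ,\qquad
 e_\alpha:=\begin{cases}
 \delta^{1+2\alpha}+\delta^{4-2\alpha}, & \frac12\le\alpha<1,\\
 \delta^2/\log(1/\delta), & \alpha=1,\\
 \delta^{2\alpha}, & 1<\alpha<\infty,\\
 0, & \alpha=\infty,
 \end{cases}
\end{align}
and some pure state has $\Sigma_{\alpha\beta}\le f_\alpha+A\,e_\alpha$.
In particular, the Shannon entropies obey
\begin{align}
 \label{eq:shannon}
 \min_\rho\Sigma_{11}(\rho)=2H(p)+\min_w{\rm eig}_{\min}(L_w)+O(\delta^2).
\end{align}
Here ${\rm eig}_{\min}(L_w)$ denotes the least eigenvalue, on $\ran Q_w$, of
\begin{align}
 L_w:=Q_w\Big\{[H(q)-H(p)]\,(P_1+P_2)
 +\Gamma\log(\delta^{-2})\;P_1(\id-Q_w)P_1\Big\}Q_w ,
\end{align}
and the implied constant depends only on $n$ and $p$.
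\end{theorem}

The error $e_\alpha$ is $o(\delta^2)$ for every $\alpha>\frac12$.
Appendix~\ref{app:main} contains the proof.
We first confine the minimizer to within $O(\delta)$ of an eigenspace.
We then show that departures from the displaced eigenvector gain at most
$O(e_\alpha)$. Every estimate involves vector norms and no traces, so $d$ never
appears.

\subsection{A bound without a remainder}

Two numbers will quantify the operators' disagreement.
The first is state-independent:
\begin{align}
 \label{eq:cstar}
 c_*:=\min_w\;\min_{\phi\in\ran Q_w,\ \|\phi\|=1}\|(\id-Q_w)P_1\phi\|^2 .
\end{align}
It is the least possible value of $x$.
Let $T_w$ denote the restriction of $Q_wP_1Q_w$ to $\ran Q_w$.
Since $x=\langle\phi|T_w-T_w^2|\phi\rangle$, $c_*$ equals the least value of
$\lambda(1-\lambda)$ over the eigenvalues $\lambda$ of the $T_w$.
The second number depends on the state:
\begin{align}
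 c_\rho:=\frac12\sum_w\Tr\big(|[Q_w,P_1]|^2\rho\big)
 =\frac12\,\Real\sum_w\sum_{v\neq v_1}
 \big[\KD{\rho}(v,w,v_1,w)+\KD{\rho}(v_1,w,v,w)\big].
\end{align}
The second form follows from expanding the commutators and using $\sum_wQ_w=\id$.
If $V^2=W^2=\id$, then $c_\rho=[1-\Real F(t)]/8$.

\begin{theorem}
\label{thm:finite}
Let $0<\delta\le\frac13$, and let $\alpha,\beta\in(0,\infty]$ be arbitrary.
For every state $\rho$ and every $c\in[0,\max\{c_*,c_\rho\}]$,
\begin{align}
 \label{eq:finite}
 \Sigma_{\alpha\beta}(\rho)\geq\min_{|z'|\le\delta}\;\min_{y,y'\in\{p,q\}}
 \Big\{H_\alpha\big(\{y_j-s_j,\,s_j\}_{j=1}^m\big)+H_\beta(y')
 +H_\beta\big(\{1-s_0,\,s_0\}\big)\Big\},
\end{align}
wherein $s_j:=c'p_j|\zeta_j-z'|^2$, $s_0:=c'|z'|^2$, and $c':=c/(1+3\delta)^2$.
In particular, with the last term read as zero at $c=0$,
\begin{align}
 \label{eq:finiteSh}
 \Sigma_{11}(\rho)\geq2\min\{H(p),H(q)\}
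 +\frac{\Gamma c}{(1+3\delta)^2}\,\log\frac{1}{4c\,\delta^2}\, .
\end{align}
\end{theorem}

The proof is in App.~\ref{app:finite}.
The choice $c=c_*$ yields a state-independent bound.
The choice $c=c_\rho$ expresses the bound through the OTOC quasiprobability of the
prepared state.

\subsection{Analysis}
\label{sec:analysis}

\textbf{Gain over the trace bound:}
Equation~\eqref{eq:f} gives $f_\alpha=H_\alpha(p)+H_\beta(p)+O(\delta)$.
By Eq.~\eqref{eq:YBP},
\begin{align}
 f_\alpha-f_{\rm YBP}=\log\max_w\Tr\,Q_w
 +\big[H_\alpha(p)+H_\beta(p)-2H_\infty(p)\big]+O(\delta).
\end{align}
The bracket is nonnegative. The first term equals $N-1$ if $W$ is a Pauli operator
on $N$ qubits. Positivity of the leading term of $f_{\rm YBP}$ then requires more
than $2^{(N-1)/2}$ detector outcomes~\cite{YBP}.
Two outcomes suffice for ours, at every $N$.

\textbf{Gain over other general bounds:}
At $g=0$, the Shannon optimum is $2H(p)$.
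The exact overlap bound~\cite{KP,Rastegin,Tomamichel} gives $2H_\infty(p)$, and
the Coles--Piani bound~\cite{CP} gives $H(p)+H_2(p)$.
Both fall short unless $p$ is uniform.
The Baek--Son bound~\cite{BS} assigns to each POVM the value
$-\sum_x\Tr(\rho M_x\log M_x)$, which is correct at $g=0$.
But suppose that $q=p$. Every POVM element is then $p_j$ times a projector.
That bound equals $2H(p)$ at all times and so misses the scrambling term.
More generally, Theorem~\ref{thm:main} shows that no valid state-independent bound
exceeds $f_\alpha+Ae_\alpha$.

\textbf{Order at which scrambling enters:}
If $H(q)=H(p)$, Eq.~\eqref{eq:shannon} becomes
\begin{align}
 \min_\rho\Sigma_{11}(\rho)=2H(p)+\Gamma c_*\log(\delta^{-2})+O(\delta^2).
\end{align}
Inequality~\eqref{eq:finiteSh}, at $c=c_*$, is then sharp to within $O(\delta^2)$.
Lower orders are more sensitive.
If $q=p$ and $\frac12\le\alpha<1$, expanding Eq.~\eqref{eq:f} gives
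\begin{align}
 \min_\rho\Sigma_{\alpha\beta}(\rho)=H_\alpha(p)+H_\beta(p)
 +\frac{\sum_jp_j^\alpha|\zeta_j-z|^{2\alpha}}{(1-\alpha)\ln2\,\sum_jp_j^\alpha}\;
 \min_{w,\phi}\sum_{u\ne w}x_u^\alpha+O(\delta^2).
\end{align}
At $\alpha=\frac12$, the quasiprobability can thus contribute at first order in
the coupling.

\textbf{Role of the quasiprobability:}
The bound in~\cite{YBP} contains $\KD{\id}/\Tr\,Q_w$.
Averaging $x_u$ over a basis of $\ran Q_w$ yields such a value.
The optimal bound has a minimum over the eigenspace in place of this average.
Section~\ref{sec:late} shows how differently the two can behave.

\section{Exact results for spin chains}
\label{sec:chain}

\subsection{Phase detectors at arbitrary coupling}

We call the detector a \emph{phase detector} if
$K^\ell_j=\sqrt{p_j}\,e^{i\vartheta_jP_\ell}$ for real $\vartheta_j$.
The Gaussian pointer simulated in~\cite{YBP} is an example.
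Its tails have large phases, so Theorems~\ref{thm:main} and~\ref{thm:finite} do
not cover it. In this subsection, the phases are arbitrary.
The outcomes may be countably many, provided that $H_\alpha(p)$ and $H_\beta(p)$
are finite.

For $C\in[0,1]$ and $\mathbf b\in\mathbb{R}^3$, let
$k(\vartheta):=\sqrt C\,(b_1\cos\vartheta+b_2\sin\vartheta)+\sqrt{1-C}\,b_3$.
A minimization over three real variables defines
\begin{align}
 \Phi_{\alpha\beta}(C):=\min_{\|\mathbf b\|\le1}\Big\{
 H_\alpha\Big(\Big\{p_j\frac{1\pm k(\vartheta_j)}{2}\Big\}_{j,\pm}\Big)
 +H_\beta\Big(\Big\{p_j\frac{1\pm k(0)}{2}\Big\}_{j,\pm}\Big)\Big\}.
\end{align}

\begin{theorem}
\label{thm:phase}
Let $V^2=W^2=\id$, and let the detector be a phase detector.
For all $\alpha,\beta\in(0,\infty]$ and all $\rho$,
\begin{align}
 \label{eq:phase}
 \Sigma_{\alpha\beta}(\rho)\geq\Phi_{\alpha\beta}\Big(\frac{1-\Real F(t)}{2}\Big).
\end{align}
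For each value of $\Real F(t)$ in $[-1,1]$, some $U$ and $\rho$ attain equality
with $V=\sigma^z_1$ and $W=\sigma^z_N$.
If the orders are conjugate, then, for every $U$,
\begin{align}
 \label{eq:phasemin}
 \min_\rho\Sigma_{\alpha\beta}(\rho)
 =\min\big\{\Phi_{\alpha\beta}(C):\ C\text{ is an eigenvalue of }
 \tfrac14|[W(t),V]|^2\big\}.
\end{align}
\end{theorem}

The proof is in App.~\ref{app:phase}.
The Shannon bound satisfies $\Phi_{11}(C)\geq2H(p)$.
Equality requires $|k(0)|=|k(\vartheta_j)|=1$, and hence
$\sqrt C\sin\vartheta_j=0$, for all $j$.
Unless every phase is a multiple of $\pi$, any decay of the OTOC therefore lifts
the bound~\eqref{eq:phase} above $2H(p)$.

The simulation in~\cite{YBP} has $N=8$ and $p_j\propto e^{-(j/100)^2}$, for
$j\in\mathbb{Z}$. Hence $H_\infty(p)\approx7.47$, and $H(p)\approx8.19$.
The leading term of $f_{\rm YBP}$ is about $7.9$ bits and drops by one bit per
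added qubit. Our Shannon bound is at least $2H(p)\approx16.4$ bits, for every $N$.

\subsection{A threshold at late times}
\label{sec:late}

Does scrambling raise the minimum over all states?
Let $V$ and $W$ act on fixed numbers of qubits, as $N\to\infty$. The fractions
\begin{align}
 \kappa:=\min\{\Tr\,P_1,\ \Tr(\id-P_1)\}/d
 \quad\text{and}\quad \omega:=\max_w\Tr\,Q_w/d
\end{align}
do not depend on $N$. We return to detectors with finitely many outcomes.
We call the weak measurements \emph{entropy-balanced} if $H(q)=H(p)$ and
$P_2\in\{P_1,\id-P_1\}$.
The first condition holds for phase detectors and for detectors in which the
coupling permutes the outcome probabilities.
The second holds whenever $V$ is a Pauli operator.

\begin{theorem}
\label{thm:haar}
Let $U$ be Haar-random. As $N\to\infty$, $c_*$ converges in probability to
\begin{align}
 c_\infty:=\begin{cases}
 \frac14\sin^2\big(2\arcsin\sqrt\kappa-2\arcsin\sqrt\omega\big), & \omega<\kappa,\\
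 0, & \omega\geq\kappa .
 \end{cases}
\end{align}
Suppose further that the weak measurements are entropy-balanced and that
$0<\delta\le\frac13$ is fixed.
The excess $E:=\min_\rho\Sigma_{11}(\rho)-2H(p)$ vanishes whenever $V$ and $W(t)$
commute. Under Haar-random evolution:
\begin{enumerate}
\item[(i)] If $\omega\geq\kappa$, then $E\to0$ in probability.
\item[(ii)] If $\omega<\kappa$ and $0<c<c_\infty$, then
$E\geq\frac{\Gamma c}{(1+3\delta)^2}\log\frac1{4c\delta^2}>0$ with a probability
that tends to one.
\end{enumerate}
\end{theorem}

The limit of $c_*$ follows from Collins's results on random
projectors~\cite{Collins}. Appendix~\ref{app:haar} gives the details.

Take $V=\sigma^z_1$. The Pauli $W=\sigma^z_N$ lies exactly at the threshold:
$\omega=\kappa=\frac12$.
Some states then remain almost sharp for both operators, although the
infinite-temperature OTOC decays.
In this case, one needs a state-dependent relation, such as
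Ineq.~\eqref{eq:finiteSh} at $c=c_\rho$, to see scrambling at large $N$.
The observable $W=\sigma^z_{N-1}+2\sigma^z_N$ has $\omega=\frac14$ and
$c_\infty=\frac1{16}$.
After scrambling, every state's entropy sum exceeds the unscrambled minimum by an
amount that does not shrink with $N$.

\section{Connection to higher-point OTOCs}
\label{sec:higher}

Higher-point OTOCs control $c_*$ for any dynamics. Let $\tilde V:=2P_1-\id$.
The $4k$-point correlators $\Tr[(Q_w\tilde V)^{2k}]$ are signed sums of values of
the higher-point quasiprobability~\cite{NYH18}, evaluated on $\id$.
Let $M_k$ denote their maximum over $w$. Since
$c_*=\frac14(1-\max_w\|Q_w\tilde VQ_w\|^2)$, comparing a trace with its greatest
term gives
\begin{align}
 \tfrac14\big[1-M_k^{1/k}\big]\le c_*\le\tfrac14\big[1-(M_k/d)^{1/k}\big].
\end{align}
The two sides differ by at most $(d^{1/k}-1)/4$.
Correlators with $k\gg N$ therefore fix $c_*$ accurately, and with it the
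state-independent bound of Theorem~\ref{thm:finite}.

For Paulis, decay of these correlators forces $c_*$ to be small.
Let $V^2=W^2=\id$, $S:=[W(t)V]^2$, and $F_k:=\Tr(S^k)/d$. Then
\begin{align}
 \sum_{k=1}^{K-1}|F_k|\le\frac14\qquad\text{implies}\qquad c_*\le\frac1{2K}\, .
\end{align}
To see why, note that
$|\id-S|^2=16\sum_wQ_wP_1(\id-Q_w)P_1Q_w\geq16c_*\id$.
The operator $B:=\sum_{k=0}^{K-1}S^k$ satisfies $(\id-S)B=\id-S^K$.
Hence $16c_*\Tr|B|^2\le\Tr|\id-S^K|^2\le4d$.
The hypothesis gives $\Tr|B|^2\geq dK(1-2\sum_{k=1}^{K-1}|F_k|)\geq dK/2$.

\section{Discussion}

We have evaluated, at weak coupling, the least uncertainty of the YBP protocols.
The connection that YBP proposed survives in the optimal bound, which the OTOC
quasiprobability governs. The system-size penalty disappears, and the
quasiprobability's Shannon contribution gains a factor of $\log(1/g)$.

Several questions remain open.
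The constants in Theorem~\ref{thm:main} depend on $p$ and $n$.
Bounds uniform in these would help extend the theorem to continuous pointers and
to field theories.
We have not determined the $g^2$ term at $(\alpha,\beta)=(\frac12,\infty)$.
Nor have we treated smoothing or quantum memories.
Finally, Theorem~\ref{thm:haar} concerns Haar-random unitaries.
Whether local Hamiltonians open a gap $c_*>0$ that survives as $N\to\infty$ is not
settled here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We write $\Sigma:=\Sigma_{\alpha\beta}$.
The positive constants $a$ and $A$ may change from line to line.
They, and the constants implied by $O(\cdot)$, depend only on $\alpha$, $n$,
and $p$.

\textbf{Step 1: Pure states suffice.}
We claim that $\Sigma$ is quasiconcave: Its value on a mixture is at least its
least value on the components.
For $\alpha=\beta=1$, this follows from concavity.
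Otherwise, call the orders $\gamma_-<1<\gamma_+$ and the associated distributions
$y_-$ and $y_+$. By conjugacy,
\begin{align}
 \Sigma=s\log\frac{\|y_-\|_{\gamma_-}}{\|y_+\|_{\gamma_+}},\qquad
 s:=\frac{\gamma_-}{1-\gamma_-}\, .
\end{align}
Hence $\Sigma\geq\sigma$ if and only if
$\|y_-\|_{\gamma_-}-2^{\sigma/s}\|y_+\|_{\gamma_+}\geq0$.
The left-hand side is concave in $\rho$, by the Minkowski and reverse Minkowski
inequalities. The claim follows, so a pure state minimizes $\Sigma$.

\textbf{Step 2: Notation and basic estimates.}
Let $\phi\in\ran Q_w$ be a unit vector. Consider unit vectors
\begin{align}
 \label{eq:psi}
 \psi=\sqrt{1-\nu^2}\,\phi+\xi,\qquad Q_w\xi=0,\qquad \nu:=\|\xi\| .
\end{align}
Let $\chi:=(\id-Q_w)P_1\phi$, $\xi_u:=Q_u\xi$, and $\chi_u:=Q_u\chi$.
Then $\|\chi\|^2=x$, and $\|\chi_u\|^2=x_u$ for $u\ne w$.
We call a distribution's entries $(j,w)$ \emph{central} and its entries
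$(j,u\ne w)$ \emph{side} entries. The definitions give, for $u\neq w$,
\begin{align}
 \label{eq:A1}
 \Fw_\psi(j,u)&=p_j\|\xi_u+\zeta_jQ_uP_1\psi\|^2, &
 \|Q_uP_1\psi-\chi_u\|&\le\|\psi-\phi\|\le2\nu,\\
 \label{eq:A2}
 \sum_{{\rm all}\ u'}\Fw_\psi(j,u')&=r_j(\langle\psi|P_1|\psi\rangle), &
 \langle\psi|P_1|\psi\rangle&=\lambda_1+2\,\Real\langle\chi|\xi\rangle+O(\nu^2),\\
 \label{eq:A3}
 \Rv_\psi(j,w)&=(1-\nu^2)\,r_j(\lambda_2), &
 \Rv_\psi(j,u)&=p_j\|\xi_u\|^2\,[1+O(\delta)] .
\end{align}
The side entries of $\Rv_\psi$ sum to $\nu^2$, and those of $\Rv_\phi$ vanish.
Since $q_j-p_j=O(\delta)$, all entries obey
\begin{align}
 \label{eq:A4}
 \Fw_\psi-\Fw_\phi=O(\delta\nu+\nu^2),\qquad \Rv_\psi-\Rv_\phi=O(\nu^2).
\end{align}

We use two facts about distributions $y,y'$ on $mn$ points.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then $H_\gamma$ is Lipschitz. It is a multiple of the
logarithm of a norm, and the norm is at least $1/(mn)$.
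\item[(b)] If $\gamma\le1$, let $\theta_\gamma(t):=t^\gamma$ for $\gamma<1$ and
$\theta_1(t):=-t\log t$. Then
$H_\gamma(y)-H_\gamma(y')=\tau\sum_i[\theta_\gamma(y_i)-\theta_\gamma(y'_i)]$ for
some $\tau\in[a,A]$. If $\gamma=1$, then $\tau=1$. Otherwise, apply the mean-value
theorem to the logarithm, using $1\le\sum_iy_i^\gamma\le mn$.
The function $\theta_\gamma$ is concave, subadditive, increasing near $0$, and
Lipschitz on $[\frac12\min_jp_j,1]$.
\end{enumerate}

\textbf{Step 3: The minimizer lies near an eigenspace.}
Let $\psi$ minimize $\Sigma$, let $\pi_u:=\|Q_u\psi\|^2$, and let $w$ maximize
$\pi_u$. Write $\psi$ as in Eq.~\eqref{eq:psi}.
The entries of $\Fw_\psi$ and $\Rv_\psi$ lie within $O(\delta)$ of $p_j\pi_u$.
The entropies are uniformly continuous on the simplex. Hence
\begin{align}
 0\geq\Sigma(\psi)-\Sigma(\phi)=H_\alpha(\pi)+H_\beta(\pi)+o(1)
 \geq-2\log(1-\nu^2)+o(1).
\end{align}
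The $o(1)$ tends to zero with $\delta$, at a rate set by $\alpha$, $n$, and $p$.
By shrinking $\delta_0$, we can make $\nu$ smaller than any given constant.
All central entries below then exceed $p_j/2$.
Fact~(b) shows that their contributions are Lipschitz.

\textbf{Step 4: The case $\alpha>1$.}
Here $z=0$, so $\Fw^\star_\phi=\Fw_\phi$ and $\Rv^\star_\phi=\Rv_\phi$.
An eigenvector of $W(t)$ therefore attains $f_\alpha$.
For the lower bound, note that $\beta<1$.
By subadditivity, the side entries of $\Rv_\psi$ contribute at least
$\nu^{2\beta}$ to the sum in~(b).
Equation~\eqref{eq:A4} and facts~(a) and~(b) give
\begin{align}
 \Sigma(\psi)-\Sigma(\phi)\geq a\nu^{2\beta}-A(\delta\nu+\nu^2)
 \geq\tfrac a2\nu^{2\beta}-A\delta\nu ,
\end{align}
since $\nu$ is small.
If $\beta=\frac12$, the right-hand side is nonnegative for small $\delta$.
Otherwise, its minimum over $\nu\geq0$ is
$-O(\delta^{2\beta/(2\beta-1)})=-O(\delta^{2\alpha})$.
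As $\Sigma(\phi)\geq f_\alpha$, Ineq.~\eqref{eq:main} follows.
From now on, $\alpha\le1$, and $\theta:=\theta_\alpha$.

\textbf{Step 5: The minimizer has $\nu=O(\delta)$.}
Suppose that $\nu\geq2\delta$. By Eq.~\eqref{eq:A1}, the side entries of
$\Fw_\psi$ sum to
$\sum_jp_j\|\xi+\zeta_j(\id-Q_w)P_1\psi\|^2\in[\nu^2/4,\,9\nu^2/4]$.
They contribute at least $\theta(\nu^2/4)\geq\theta(\nu^2)/4$ to the sum in~(b).
Each side entry of $\Fw_\phi$ is at most $\delta^2$.
The central entries differ by $O(\nu^2)$, by Eq.~\eqref{eq:A4}.
Also, $H_\beta(\Rv_\psi)\geq H_\beta(\Rv_\phi)-O(\nu^2)$.
This follows from~(a) if $\beta>1$. If $\beta=1$, it holds because the side
entries of $\Rv_\phi$ vanish. Hence
\begin{align}
 0\geq\Sigma(\psi)-\Sigma(\phi)\geq a\,\theta(\nu^2)-A\,\theta(\delta^2)-A\nu^2 .
\end{align}
As $\theta(t)/t\to\infty$ when $t\to0$, the first term absorbs the last.
Thus $\theta(\nu^2)\le A\,\theta(\delta^2)$.
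If $\alpha<1$, then $\nu=O(\delta)$ at once.
If $\alpha=1$, then $\nu^2\log(1/\nu)\le A\delta^2\log(1/\delta)$.
For small $\delta$, this first gives $\nu^2\le\delta$.
Hence $\log(1/\nu)\geq\frac12\log(1/\delta)$, and so $\nu^2\le2A\delta^2$.
In all cases, $\nu\le M\delta$ for a constant $M\geq2$.

\textbf{Step 6: Comparison with the model distributions.}
Now let $\psi$ be any vector~\eqref{eq:psi} with $\nu\le M\delta$. Define
\begin{align}
 D:=\|\xi+z\chi\|=O(\delta),\qquad
 \Delta:=\Sigma(\psi)-H_\alpha(\Fw^\star_\phi)-H_\beta(\Rv^\star_\phi).
\end{align}
By Eqs.~\eqref{eq:A1} and~\eqref{eq:A3}, the side entries satisfy
\begin{align}
 \label{eq:roots}
 \sqrt{\Fw_\psi(j,u)}=\sqrt{p_j}\,\|\xi_u+\zeta_j\chi_u\|+O(\delta^2),\qquad
 \sqrt{\Rv_\psi(j,u)}=\sqrt{p_j}\,\|\xi_u\|+O(\delta^2).
\end{align}
The same formulas hold for $\Fw^\star_\phi$ and $\Rv^\star_\phi$, with $\xi$
replaced by $-z\chi$. All these square roots are $O(\delta)$.
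Each differs from its model counterpart by $O(D+\delta^2)$.
Moreover, $\Real\langle\chi|\xi\rangle=-x\,\Real z+O(D)$, and
$\nu^2=|z|^2x+O(\delta D)$.
With Eqs.~\eqref{eq:A2} and~\eqref{eq:A3}, these estimates give, for all entries,
\begin{align}
 \label{eq:close}
 \Fw_\psi-\Fw^\star_\phi=O(\delta D+\delta^3),\qquad
 \Rv_\psi-\Rv^\star_\phi=O(\delta D+\delta^3).
\end{align}

We will show that $\Delta\geq-O(e_\alpha)$ always, and that $\Delta=O(e_\alpha)$
if $D=0$. The first statement, applied to the minimizer, proves
Ineq.~\eqref{eq:main}. The second, applied to the optimal $\phi$ in
Eq.~\eqref{eq:f} and to $\xi=-z\chi$, proves attainability.

\textbf{Step 7: The case $\alpha=1$.}
The central entries contribute $O(\delta D+\delta^3)$ to $\Delta$, by
Eq.~\eqref{eq:close}. For a side entry $y$, write
\begin{align}
 \label{eq:split}
 \theta_1(y)=y\log(\delta^{-2})+\delta^2\,\theta_1(s^2),\qquad
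 s:=\sqrt y/\delta=O(1).
\end{align}
The function $s\mapsto\theta_1(s^2)$ is Lipschitz on bounded subsets of
$[0,\infty)$. The second terms therefore contribute $O(\delta D+\delta^3)$ to
$\Delta$. The first terms involve only the sum of the side entries.
Recall that $z=\mu/2$. By Eqs.~\eqref{eq:roots} and~\eqref{eq:square}, the side
entries of $\Fw_\psi$ and $\Rv_\psi$ together sum to $\Gamma x+2D^2+O(\delta^3)$.
Those of the models sum to $\Gamma x+O(\delta^3)$. Hence
\begin{align}
 \Delta=2D^2\log(\delta^{-2})+O(\delta D)+O\big(\delta^3\log(1/\delta)\big).
\end{align}
Minimizing over $D\geq0$ gives $\Delta\geq-O(\delta^2/\log(1/\delta))$.
If $D=0$, only the last term remains, and it is $O(e_1)$.

We now derive Eq.~\eqref{eq:shannon}.
By Eq.~\eqref{eq:split}, the models' side entries contribute
$\Gamma x\log(\delta^{-2})+O(\delta^2)$ to $H(\Fw^\star_\phi)+H(\Rv^\star_\phi)$.
The central entries contribute $H(r(\lambda_1))+H(r(\lambda_2))+O(\delta^2)$.
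The second derivative of $\lambda\mapsto H(r(\lambda))$ is $O(\delta^2)$ on
$[0,1]$, so $H(r(\lambda))=H(p)+\lambda[H(q)-H(p)]+O(\delta^2)$.
The total is $2H(p)+\langle\phi|L_w|\phi\rangle+O(\delta^2)$.
Minimizing over $w$ and $\phi$ yields Eq.~\eqref{eq:shannon}.

\textbf{Step 8: The case $\frac12\le\alpha<1$.}
Define
\begin{align}
 G(\xi):=\sum_{u\ne w}\sum_jp_j^\alpha\,\|\xi_u+\zeta_j\chi_u\|^{2\alpha}.
\end{align}
Since $2\alpha\geq1$, each $O(\delta^2)$ error in Eq.~\eqref{eq:roots} changes an
entry's $\alpha$th power by $O(\delta^{1+2\alpha})$.
The central entries and the reverse entropy contribute $O(\delta D+\delta^3)$, by
Eq.~\eqref{eq:close} and facts~(a) and~(b). Hence, for some $\tau\in[a,A]$,
\begin{align}
 \label{eq:Delta}
 \Delta=\tau\,[G(\xi)-G(-z\chi)]+O(\delta D)+O(\delta^{1+2\alpha}).
\end{align}
If $D=0$, then $\Delta=O(e_\alpha)$.

The vector $-z\chi$ minimizes $G$.
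Indeed, projecting $\xi_u$ onto the span of $\chi_u$ increases no term.
If $\xi_u=-z'\chi_u$, the sum over $j$ equals
$x_u^\alpha\sum_jp_j^\alpha|\zeta_j-z'|^{2\alpha}$, which $z'=z$ minimizes.
If $\alpha=\frac12$, Eq.~\eqref{eq:Delta} and $D=O(\delta)$ now give
$\Delta\geq-O(\delta^2)$, as required.

Let $\alpha>\frac12$. The function $y\mapsto\|y\|^{2\alpha}$ is continuously
differentiable. Away from $0$, its real Hessian is at least
$2\alpha(2\alpha-1)\|y\|^{2\alpha-2}$.
Along the segment from $-z\chi$ to $\xi$, every norm in $G$ is $O(\delta)$.
The gradient of $G$ vanishes at $-z\chi$, so
$G(\xi)-G(-z\chi)\geq a\,\delta^{2\alpha-2}D^2$.
Finally, $a\,\delta^{2\alpha-2}D^2-A\delta D\geq-O(\delta^{4-2\alpha})$.
Thus $\Delta\geq-O(e_\alpha)$. \qed

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

Let $\psi$ purify $\rho$. All operators act trivially on the purifying system.
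Write $P:=P_1$ and $\pi_u:=\|Q_u\psi\|^2$, and let $w$ maximize $\pi_u$. Define
\begin{align}
 Q:=\id-Q_w,\qquad \xi:=Q\psi,\qquad \eta:=QP\psi .
\end{align}

\textbf{Step 1: Disagreement forces leakage.}
We claim that
\begin{align}
 \label{eq:leak}
 \sqrt c\le\|\eta\|+\tfrac32\|\xi\|\qquad\text{and}\qquad c\le\tfrac12 .
\end{align}
First, $\|[Q_w,P]\psi\|=\|\eta-P\xi\|\le\|\eta\|+\|\xi\|$.
The triangle inequality in the direct sum over $u\neq w$ gives
\begin{align}
 \Big(\sum_{u\ne w}\|Q_uP\psi-PQ_u\psi\|^2\Big)^{1/2}\le\|\eta\|+\|\xi\| .
\end{align}
Hence $\sqrt{c_\rho}\le\|\eta\|+\|\xi\|$.
The same triangle inequality, over all $u$ and with $P-\frac12\id$ in place of
$P$, gives $\sqrt{2c_\rho}\le1$.
Next, $c_*\le\frac14$, and $Q_wPQPQ_w\geq c_*Q_w$. Therefore,
\begin{align}
 \sqrt{c_*}\,(1-\|\xi\|)\le\sqrt{c_*}\,\|Q_w\psi\|\le\|QPQ_w\psi\|
 =\|\eta-QP\xi\|\le\|\eta\|+\|\xi\| .
\end{align}
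The claim follows.

\textbf{Step 2: One displacement serves all outcomes.}
We claim that some $z'$, with $|z'|\le\delta$, satisfies
\begin{align}
 \label{eq:key}
 \|(\id-Q_u)(\id+\zeta P)\psi\|\geq\sqrt{c'}\,|\zeta-z'|
 \qquad\text{for all $u$ and all }|\zeta|\le\delta .
\end{align}
We may assume that $c>0$. For $u=w$, the left-hand side is $\|\xi+\zeta\eta\|$.

Suppose that $\|\xi\|\le2\delta\|\eta\|$.
Inequality~\eqref{eq:leak} gives $\|\eta\|\geq\sqrt{c'}$.
Projecting onto $\eta$ shows that $\|\xi+\zeta\eta\|\geq\|\eta\|\,|\zeta-z_0|$,
wherein $z_0:=-\langle\eta|\xi\rangle/\|\eta\|^2$.
Let $z'$ be the point nearest to $z_0$ in the disc of radius $\delta$.
Then $|\zeta-z_0|\geq|\zeta-z'|$, by the disc's convexity.

Suppose instead that $\|\xi\|>2\delta\|\eta\|$.
Then $\|\xi+\zeta\eta\|\geq\frac12\|\xi\|$.
Inequality~\eqref{eq:leak} gives $\delta\sqrt c\le\frac12(1+3\delta)\|\xi\|$.
Hence $\frac12\|\xi\|\geq\delta\sqrt{c'}$, and $z'=0$ works.

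For $u\ne w$, we have $\pi_u\le\frac12$.
The left-hand side of Ineq.~\eqref{eq:key} is at least $1/\sqrt2-\delta>0.37$.
The right-hand side is at most $\sqrt2\,\delta/(1+3\delta)<0.24$.

\textbf{Step 3: Majorization.}
Define $s_0$ and the $s_j$ with this $z'$.
For $\lambda\in[0,1]$, we have $r_j(\lambda)\geq(1-\delta)^2p_j$.
Also, $(1+3\delta)(1-\delta)\geq1$. Hence
\begin{align}
 \label{eq:small}
 s_0\le4c\,\delta^2\qquad\text{and}\qquad
 s_j/r_j(\lambda)\le4c\,\delta^2<\tfrac12 .
\end{align}
These two estimates hold for every $|z'|\le\delta$.

Let $\lambda:=\Tr(P\rho)$. Row $j$ of $\Fw_\rho$ sums to $r_j(\lambda)$.
By Ineq.~\eqref{eq:key} at $\zeta=\zeta_j$, no entry of the row exceeds
$r_j(\lambda)-s_j$. The pair $(r_j(\lambda)-s_j,\,s_j)$ therefore majorizes the
row. Concatenation preserves majorization, and $H_\alpha$ is Schur-concave. Hence
\begin{align}
 H_\alpha(\Fw_\rho)\geq H_\alpha\big(\{r_j(\lambda)-s_j,\,s_j\}_j\big)
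 \geq\min_{y\in\{p,q\}}H_\alpha\big(\{y_j-s_j,\,s_j\}_j\big).
\end{align}
The last step uses the quasiconcavity of $H_\alpha$.

The reverse distribution has the form $\Rv_\rho(j,u)=\pi_u\,r_j(\lambda'_u)$, with
$\lambda'_u\in[0,1]$. Summing over $j$ first in the entropy's definition gives
\begin{align}
 H_\beta(\Rv_\rho)\geq H_\beta(\pi)+\min_uH_\beta\big(r(\lambda'_u)\big)
 \geq H_\beta(\pi)+\min_{y'\in\{p,q\}}H_\beta(y').
\end{align}
By Ineq.~\eqref{eq:key} at $\zeta=0$, the pair $(1-s_0,\,s_0)$ majorizes $\pi$.
Inequality~\eqref{eq:finite} follows.

\textbf{Step 4: Shannon entropies.}
Splitting a probability $y$ into $y-s$ and $s$ adds at least $s\log(y/s)$ to the
Shannon entropy. By Ineq.~\eqref{eq:small}, the splittings in
Ineq.~\eqref{eq:finite} add at least
$(s_0+\sum_{j=1}^ms_j)\log\frac{1}{4c\delta^2}$ to $H(y)+H(y')$.
Equation~\eqref{eq:square}, with the scalars $\xi=-z'$ and $\chi=1$, gives
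$s_0+\sum_{j=1}^ms_j\geq c'\Gamma$.
Inequality~\eqref{eq:finiteSh} follows. \qed

\section{Proof of Theorem~\ref{thm:phase}}
\label{app:phase}

Abbreviate $W(t)$ as $W$. Define the Hermitian operators
\begin{align}
 X:=\tfrac12(W-VWV),\qquad Y:=-iv_1VX,\qquad Z:=\tfrac12(W+VWV).
\end{align}
The operator $V$ anticommutes with $X$ and commutes with $Z$.
Since $W^2=(VWV)^2=\id$, the operators $X$, $Y$, and $Z$ anticommute pairwise.
Their squares are
\begin{align}
 X^2=Y^2=\id-Z^2=\tfrac14\,|[W,V]|^2 .
\end{align}
As $P_1=(\id+v_1V)/2$,
\begin{align}
 W_\vartheta:=e^{-i\vartheta P_1}We^{i\vartheta P_1}
 =X\cos\vartheta+Y\sin\vartheta+Z .
\end{align}
The outcome distributions are
$\Fw_\rho(j,\pm)=p_j(1\pm\langle W_{\vartheta_j}\rangle)/2$ and
$\Rv_\rho(j,\pm)=p_j(1\pm\langle W_0\rangle)/2$.

\textbf{The inequality.}
Let $C:=\langle X^2\rangle=[1-\Real F(t)]/2$.
We argue as in~\cite{WW,KTW}. Variances are nonnegative, so, for all real $a_i$,
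\begin{align}
 \langle a_1X+a_2Y+a_3Z\rangle^2\le C(a_1^2+a_2^2)+(1-C)\,a_3^2 .
\end{align}
Hence
$(\langle X\rangle,\langle Y\rangle,\langle Z\rangle)
=(\sqrt C\,b_1,\sqrt C\,b_2,\sqrt{1-C}\,b_3)$ for some $\|\mathbf b\|\le1$.
That is, $\langle W_\vartheta\rangle=k(\vartheta)$.
Inequality~\eqref{eq:phase} follows.

\textbf{Attainment.}
The operator $X^2$ commutes with $X$, $Y$, and $Z$.
Restrict to its eigenspace with the eigenvalue $C$.
Every state supported there has $\Real F(t)=1-2C$.
If $C=0$, then $X=Y=0$ there, and an eigenvector of $W$ attains
$\Phi_{\alpha\beta}(0)=H_\alpha(p)+H_\beta(p)$.
If $C>0$, take the optimal $\mathbf b$ and the state proportional to
\begin{align}
 \id+\frac{b_1X+b_2Y}{\sqrt C}+\frac{b_3Z}{\sqrt{1-C}}\, .
\end{align}
Omit the last term if $C=1$.
The rescaled operators are anticommuting involutions.
Hence this operator is positive semidefinite, and the state has
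$\langle W_\vartheta\rangle=k(\vartheta)$. It attains $\Phi_{\alpha\beta}(C)$.
Every $C\in[0,1]$ occurs: Choose $U$ such that
$U^\dag\sigma^z_NU=\sqrt{1-C}\,\sigma^z_1+\sqrt C\,\sigma^x_1$. Then $X^2=C\id$.

\textbf{The minimum over states.}
Dephasing $\rho$ with respect to the eigenspaces of $X^2$ changes no
$\langle W_\vartheta\rangle$.
For conjugate orders, $\Sigma_{\alpha\beta}$ is quasiconcave.
The argument in Step~1 of App.~\ref{app:main} applies to countably many outcomes
as well. We may therefore minimize over states supported on one eigenspace.
On the eigenspace with the eigenvalue $C$, the minimum is
$\Phi_{\alpha\beta}(C)$, by the two preceding paragraphs.
Equation~\eqref{eq:phasemin} follows. \qed

\section{Proof of Theorem~\ref{thm:haar}}
\label{app:haar}

We use the following known result
(\cite[Theorem~2.2, Sec.~3.2, and Proposition~4.8]{Collins}; it also follows from
strong asymptotic freeness~\cite{CM}).
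Let $P$ and $Q$ be projectors on $\mathbb{C}^d$ of ranks $d\sin^2\varphi$ and
$d\sin^2\varphi'$, for fixed $0<\varphi'\le\varphi\le\pi/4$.
Let $Q$ be rotated by a Haar-random unitary.
As $d\to\infty$, the least and greatest eigenvalues of $QPQ$ on $\ran Q$ converge
in probability to $\sin^2(\varphi-\varphi')$ and $\sin^2(\varphi+\varphi')$.

\textbf{The limit of $c_*$.}
Replacing $P_1$ with $\id-P_1$ preserves $c_*$.
We may therefore assume that $\Tr\,P_1=\kappa d$.
If $\omega>\kappa$, the largest eigenspace of $W(t)$ intersects $\ker P_1$
nontrivially, by a dimension count. Hence $c_*=0$.

If $\omega\le\kappa$, write $\kappa=\sin^2\varphi$ and
$\Tr\,Q_w=d\sin^2\varphi_w$, with $0<\varphi_w\le\varphi\le\pi/4$.
The function $\lambda(1-\lambda)$ is concave.
Its minimum over the spectrum of $T_w$ occurs at an extreme eigenvalue.
That minimum therefore converges to
\begin{align}
 \tfrac14\min_\pm\sin^2(2\varphi\pm2\varphi_w)
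 =\tfrac14\sin^2(2\varphi-2\varphi_w).
\end{align}
The equality holds because
$\sin(2\varphi+2\varphi_w)-\sin(2\varphi-2\varphi_w)
=2\cos2\varphi\,\sin2\varphi_w\geq0$ and both sines are nonnegative.
The greatest $\varphi_w$ gives the least value, which is $c_\infty$.

\textbf{The excess.}
Inequality~\eqref{eq:finiteSh} shows that $E\geq0$.
It also proves~(ii), because $c_*\geq c$ with a probability that tends to one.

For an upper bound, let $\phi$ be an eigenvector of some $T_w$ whose eigenvalue
satisfies $\lambda(1-\lambda)=c_*$.
Then $x=c_*$, $\lambda_1=\lambda$, and $\lambda_2\in\{\lambda,1-\lambda\}$.
Both $\lambda_\ell$ lie within $2c_*$ of $\{0,1\}$.
The distributions $\Fw_\phi$ and $\Rv_\phi$ are given exactly by
Eqs.~\eqref{eq:modelF} and~\eqref{eq:modelR} at $z=0$.
Each therefore lies within $O(c_*)$ of $p$ or $q$, placed on the entries $(j,w)$.
Recall that $H(q)=H(p)$.
By the entropy's uniform continuity, $E\le\Sigma_{11}(\phi)-2H(p)$ is bounded by a
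$d$-independent function of $c_*$ that tends to zero with $c_*$ and vanishes at
$c_*=0$. This proves~(i).
It also proves that $E=0$ for commuting operators, which have $c_*=0$. \qed

\end{document}
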